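# From the Integer Lattice to the Noise Threshold: Polynomial-Time Orientation Estimation on Planar Graphs

Claude

*Autonomous unpublished manuscript*

*Abstract*—Carlone and Censi proved that maximum likelihood orientation estimation in a pose graph is equivalent to a quadratic integer program on the cycles of the graph. Their theorem gives no efficient way to solve this program. This paper solves it on every planar graph, with arbitrary measurement variances, up to the statistical limit. For each fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm with the following guarantee. Suppose that some estimator, with unlimited computation, identifies the true wraparound integers with probability $\alpha$ when the noise is amplified by $1+\varepsilon$. Then, with probability at least $\alpha-\varepsilon$, the algorithm returns the exact solution of the program, and this solution is the true one. This holds although the program is NP-hard on planar graphs. We also give a cubic-time method that is exact whenever the noise, random or not, lies in the Voronoi cell of the lattice scaled by one half.

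## I. INTRODUCTION

Estimating orientations from relative angles becomes a linear problem once we know how many full turns the angles make around each cycle. Carlone and Censi [1, Theorem 16] made this precise: the maximum likelihood estimate is almost surely unique, and is an explicit function of the solution $\gamma^\star$ of an integer least-squares problem. They noted two remaining difficulties. Integer least squares is NP-hard, and $\gamma^\star$ may differ from the true integer vector $\gamma^\circ$.

The second difficulty limits every estimator. We show that on planar graphs it is essentially the only limit: up to an arbitrarily small noise margin, whenever $\gamma^\circ$ can be identified at all, $\gamma^\star$ can be computed in polynomial time (Theorem 12).

Here *planar* means that the measurement graph can be drawn without crossings. Degrees, face sizes and variances are unrestricted.

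*Related work in robotics*: The MOLE2D algorithm [1] returns a set that contains $\gamma^\circ$ with prescribed probability, but its polynomial running time presupposes that the set is small. Later global solvers use the chordal cost and its semidefinite relaxation [2], [3]. Explicit sufficient conditions for their exactness bound the residuals or the noise in terms of a spectral gap [4], [5]. For the complete graph with additive noise, Zhong and Boumal [6] obtain near-optimal conditions. These results do not concern the integer program of [1].

*Related work in other fields*: The closest vector problem is polynomial for lattices of Voronoi's first kind [7] and, more generally, for zonotopal lattices [8]. This covers the lattice of integer flows of a graph. Our lattice is its *dual*, for which the problem is NP-hard (Proposition 2). In satellite positioning, integer least squares is known to maximize the success probability [9], [10], and sequential rounding [11] is the usual efficient substitute. Polynomial-time detection at the maximum likelihood threshold was recently obtained for a binary MIMO model [12]. We know of no earlier polynomial-time method shown to reach the threshold of the present problem on all planar graphs, even within a constant factor.

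*Paper outline*: Sections II and III give the preliminaries and the problem. Section IV presents the cubic-time method. Section V bounds the noise seen by a subset of the faces. Section VI uses this bound to propagate estimates that have only boundedly many errors, and Section VII assembles the algorithm.

*Relation with previous work*: We take the reduction to integers from [1]. Placing the integers on faces is standard in phase unwrapping [13]. Section IV combines Babai's rounding [11] with Foster's identity [14]. The incremental consistency check in Lemma 9 is in the spirit of Grohe and Marx [15]. Lemma 14 uses the energy-increment argument of the strong regularity lemma [16] and ball growing [17].

## II. PRELIMINARIES

The facts on networks recalled here are standard [18]. Logarithms are natural.

### A. Electrical networks

Let $F$ be a set of $k$ elements with symmetric conductances $a_{ij}\ge0$ that form a connected graph. Its Laplacian is $L$, and the *energy* of $u\in\mathbb R^F$ is
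$$\mathcal E(u)=u^{\mathsf T}Lu=\sum_{i<j}a_{ij}(u_i-u_j)^2 .$$
A vector is *neutral* if its entries sum to zero. On the space $\mathcal H$ of neutral vectors we use the inner product $\langle z,w\rangle=z^{\mathsf T}L^+w$ and its norm $\|\cdot\|$. The $\ell_1$ norm is written $|\cdot|_1$.

The effective resistances $R_{ij}=\|e_i-e_j\|^2$ satisfy Foster's identity
$$\sum_{i<j}a_{ij}R_{ij}=\operatorname{tr}(LL^+)=k-1. \tag{1}$$
Let $\Lambda=\mathcal H\cap\mathbb Z^F$. Its open Voronoi cell is
$$V=\{z\in\mathcal H:\ |\langle z,w\rangle|<\|w\|^2/2\ \text{ for all } w\in\Lambda\setminus\{0\}\}.$$

### B. Green functions

For $U\subsetneq F$, let $G_U$ be $(L_{UU})^{-1}$ extended by zero. Put $Q_U(w)=w^{\mathsf T}G_Uw$ and $P_U=LG_U$.

- **(G1)** The entries of $G_U$ are nonnegative and increase with $U$. Moreover, $Q_U(w)$ is the maximum of $(w^{\mathsf T}u)^2/\mathcal E(u)$ over nonzero $u$ vanishing off $U$.
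- **(G2)** On $\mathcal H$, the map $P_U$ is the orthogonal projection onto $\operatorname{span}\{Le_i:i\in U\}$. For all $w\in\mathbb R^F$ and $z\in\mathcal H$, we have $\|P_Uw\|^2=Q_U(w)$ and $\langle z,P_Uw\rangle=z^{\mathsf T}G_Uw$. If $U\subseteq U'$, then $P_UP_{U'}=P_U$.
- **(G3)** By the maximum principle, $G_U(i,j)\le G_U(i,i)$. Likewise, if $h\ge0$ on $F$ and $Lh\ge0$ on $U$, then $h_j\ge h_iG_U(i,j)/G_U(i,i)$ for $i,j\in U$.
- **(G4)** $G_{U\setminus\{i\}}(j,j)=G_U(j,j)-G_U(i,j)^2/G_U(i,i)$.

For $A\subseteq U\subseteq F$, the *capacity* $\operatorname{cap}_U(A)$ is the least energy of a function equal to $1$ on $A$ and to $0$ off $U$. The minimizer $h$ has values in $[0,1]$ and satisfies $Lh\ge0$ on $U$. Note that $\operatorname{cap}_F(A)=0$.

### C. Gaussian concentration

A vector $\xi\sim\mathcal N(0,L)$ is a standard Gaussian vector of $\mathcal H$, and $\xi^{\mathsf T}u$ has variance $\mathcal E(u)$. If $Y$ is a $c$-Lipschitz function of $\xi$, each tail of $Y-\mathbb EY$ at distance $x$ is at most $e^{-x^2/2c^2}$ [19]. In particular,
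$$\mathbb P(Y\le y)\ge\alpha\quad\Longrightarrow\quad \mathbb EY\le y+c\sqrt{2\log(1/\alpha)}. \tag{2}$$

## III. PROBLEM STATEMENT

Consider a connected graph with $n+1$ nodes, $m$ edges and $\ell=m-n\ge1$ independent cycles. Let $\mathbf A$ be its reduced incidence matrix, and let the rows of $\mathbf C$ be a basis of its lattice of integer cycles. The measurements are
$$\check\delta=\mathbf A^{\mathsf T}\theta^\circ+\omega+2\pi\mathbf k^\circ\in(-\pi,\pi]^m,\qquad \omega\sim\mathcal N(0,\mathbf P_\delta),$$
where $\mathbf P_\delta=\operatorname{diag}(\sigma_e^2)$ is known and $\mathbf k^\circ$ is an integer vector. Put $\gamma^\circ=\mathbf C\mathbf k^\circ$.

As in [1], the maximum likelihood estimate $\check\theta^\star$ minimizes
$$\sum_{(i,j)}\sigma_{ij}^{-2}\langle\theta_j-\theta_i-\check\delta_{ij}\rangle_{2\pi}^2,$$
where $\langle\cdot\rangle_{2\pi}$ wraps to $(-\pi,\pi]$. Theorem 16 of [1] states that it is almost surely unique and is given by
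$$\gamma^\star=\arg\min_{\gamma\in\mathbb Z^\ell}\ (2\pi\gamma-\mathbf C\check\delta)^{\mathsf T}(\mathbf C\mathbf P_\delta\mathbf C^{\mathsf T})^{-1}(2\pi\gamma-\mathbf C\check\delta), \tag{3}$$
$$\check\theta^\star=\big\langle(\mathbf A\mathbf P_\delta^{-1}\mathbf A^{\mathsf T})^{-1}\mathbf A\mathbf P_\delta^{-1}(\check\delta-2\pi\mathbf k)\big\rangle_{2\pi}, \tag{4}$$
where $\mathbf k$ is any integer vector with $\mathbf C\mathbf k=\gamma^\star$. Our task is to solve (3). Running times count operations on real numbers, including comparison and rounding.

### A. Faces as coordinates

From now on the graph is planar, and $F$ is the set of the $\ell+1$ faces of a drawing. The oriented face boundaries $c_f$ sum to zero, and any $\ell$ of them form a basis of the integer cycles. Put $y_f=c_f\check\delta/2\pi$ and $\xi_f=c_f\omega/2\pi$. Then
$$y=\gamma^\circ+\xi,\qquad\gamma^\circ\in\Lambda,\qquad\xi\sim\mathcal N(0,L), \tag{5}$$
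where $a_{fg}$ is the sum of $\sigma_e^2/4\pi^2$ over the edges that separate $f$ from $g$.

Problem (3) asks for the point of $\Lambda$ closest to $y$ in the norm $\|\cdot\|$. Our algorithms use planarity only through (5).

### B. The statistical limit

Let $P_{\rm ML}(s)$ be the probability that $\gamma^\star=\gamma^\circ$ when all standard deviations are multiplied by $s$. Thus $P_{\rm ML}(s)=\mathbb P(s\xi\in V)$. The following is the present form of the optimality of integer least squares [9].

**Proposition 1** (Statistical limit). *At noise scale $s$, no estimator based on $\check\delta$ returns $\gamma^\circ$ with probability greater than $P_{\rm ML}(s)$ for every $\theta^\circ$.*

*Proof:* Take $s=1$ and draw $\theta^\circ$ uniformly. Modulo $2\pi$, the vector $\mathbf A^{\mathsf T}\theta^\circ$ is uniform on the group of edge vectors whose face sums vanish. Hence the law of $\check\delta$ given $\omega$ depends only on $\xi$ modulo $\Lambda$. Guessing $\gamma^\circ$ is the same as guessing $\xi=y-\gamma^\circ$. The Bayes rule picks the shortest representative of the coset, and it succeeds with probability $\mathbb P(\xi\in V)$. ∎

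### C. Why is planarity not enough?

**Proposition 2** (Worst-case hardness). *Problem (3) is NP-hard on planar graphs, even with unit variances and measurements in $\{0,\pi\}$.*

*Proof:* Deciding whether a connected planar graph is 3-colorable is NP-complete [20]. Replace each edge by three parallel edges with measurements $0,\pi,\pi$. An angle difference $u\in(-\pi,\pi]$ then costs $u^2+2(\pi-|u|)^2$. This is at least $2\pi^2/3$, with equality exactly when $u=\pm2\pi/3$. Hence the graph is 3-colorable if and only if (4) attains equality on every edge. All quantities in (4) are rational multiples of $\pi$, so this can be checked exactly. ∎

## IV. EXACT ESTIMATION IN HALF OF THE VORONOI CELL

This section shows how to remove a face whose integer is known. It then derives the cubic-time method and two lemmas needed later.

### A. Eliminating a face

Suppose that $\gamma^\circ_f$ is known. Choose another face $g$ and subtract $\gamma^\circ_f(e_f-e_g)$ from both $y$ and $\gamma^\circ$, so that $y_f=\xi_f$. Then replace $y_i$ by $y_i+(a_{if}/L_{ff})y_f$ for $i\ne f$, and delete $f$.

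**Lemma 3** (Elimination). *The result is an instance of (5) whose Laplacian is the Schur complement of $L$ onto $F\setminus\{f\}$. For every $s>0$, if $\xi\in sV$, then the new noise lies in $s$ times the new Voronoi cell.*

*Proof:* The new noise is $\xi'_i=\xi_i-(L_{if}/L_{ff})\xi_f$, whose covariance is the Schur complement. If $w$ is neutral and $w_f=0$, its potential $L^+w$ is harmonic at $f$. Therefore $\|w\|$ and $\langle\xi,w\rangle$ are the same in both networks. ∎

### B. Rounding in the right order

Put $r_f=\sum_ja_{fj}R_{fj}$. Since $\xi_f=\sum_ja_{fj}\langle\xi,e_f-e_j\rangle$, the definition of $V$ and (1) give
$$\xi\in sV\ \Longrightarrow\ |\xi_f|<s\,r_f/2,\qquad\qquad\sum_fr_f=2(k-1). \tag{6}$$

**Theorem 4** (Half of the Voronoi cell). *Let $y=\gamma+\xi$ with $\gamma\in\Lambda$ and $\xi$ arbitrary. If $\xi\in\frac12V$, then $\gamma$ can be found in $O(k^3)$ operations. If $\xi\in V$, it can be found in $2^kk^{O(1)}$ operations.*

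*Proof:* By (6), some face has $r_f<2$. If $\xi\in\frac12V$, then $|\xi_f|<1/2$, so rounding $y_f$ gives $\gamma_f$. Eliminate $f$ and repeat. The resistances do not change, so after one matrix inversion each step costs $O(k^2)$.

If $\xi\in V$, then $|\xi_f|<1$, which leaves at most two values per step. Enumerate the resulting vectors and keep the one closest to $y$. ∎

Under Gaussian noise, the cubic-time method therefore succeeds with probability at least $P_{\rm ML}(2)$. The rest of the paper replaces $2$ by $1+\varepsilon$.

### C. The minimum-degree order

Fix $\varepsilon\in(0,1)$ and put $t=1/(1+\varepsilon)$. Until Section VII we assume
$$\mathbb P(\xi\in tV)\ge\varepsilon. \tag{7}$$
By Lemma 3, this assumption survives elimination. We write $T=\log k$. Thresholds for "large $k$" and implied constants depend only on $\varepsilon$ and on the constants named in each statement, never on the network.

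Order the faces $f_1,f_2,\dots$ so that $f_i$ has the least weighted degree in the Schur complement onto $F\setminus\{f_1,\dots,f_{i-1}\}$. Call this degree the *pivot* $d_i$. The sets $U_i=\{f_1,\dots,f_i\}$ with $0\le i<k$ are the *prefixes*.

**Lemma 5** (Pivots are small). *For large $j$, a network with $j$ faces that satisfies (7) has minimum degree at most $5/\log j$.*

*Proof:* Let $d$ be the minimum degree. At least $j/2$ faces have $r_f\le4$. Hence one side of a maximum cut contains a set $Y$ of at least $j/4$ such faces. Every face has at least half of its degree across this cut, so $L_{YY}\succeq(d/2)I$.

Thus $\xi_Y$ is the sum of a vector with law $\mathcal N(0,(d/2)I)$ and an independent vector. Shifting a centered Gaussian can only lower the probability of a symmetric interval. By (6) and (7),
$$\varepsilon\le\mathbb P\big(|\mathcal N(0,d/2)|\le2\big)^{j/4}.$$
If $d>5/\log j$, the right side is at most $(1-j^{-4/5-o(1)})^{j/4}$, which tends to zero. ∎

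**Lemma 6** (Low energy implies sparsity). *Let $w\ne0$ be an integer vector supported in $U_i$, and let $f_a$ be the first face in its support. Then $Q_{U_i}(w)\ge1/d_a$, and*
$$|w|_1\le4\sum_{s\le i}d_s\big(Q_{U_s}(w)-Q_{U_{s-1}}(w)\big).$$

*Proof:* Gaussian elimination gives $Q_{U_s}(w)-Q_{U_{s-1}}(w)=\tilde w_s^2/d_s$, where
$$\tilde w_s=w_{f_s}+g_s,\qquad g_s=\sum_{r<s}h_{rs}\tilde w_r,\qquad h_{rs}\ge0,\qquad\sum_sh_{rs}\le1.$$
The first claim follows from $\tilde w_a=w_{f_a}$.

Let $Z=\{s:w_{f_s}\ne0\}$. We have $\sum_{s\le i}|g_s|\le\sum_{s\le i}|\tilde w_s|$, and the terms outside $Z$ are equal on the two sides. Since $|Z|\le|w|_1$,
$$|w|_1\le2\sum_{s\in Z}|\tilde w_s|\le2\,|w|_1^{1/2}\Big(\sum_{s\le i}\tilde w_s^2\Big)^{1/2}.\qquad∎$$

## V. THE NOISE SEEN BY A SUBSET OF THE FACES

An estimator that uses only the faces in $U$ prefers $\gamma^\circ+w$ to $\gamma^\circ$ when $\xi^{\mathsf T}G_Uw>Q_U(w)/2$. The condition $\xi\in tV$ does not exclude this, because $P_Uw$ need not be a lattice vector.

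We show that such errors are nevertheless limited. By the symmetry of the noise, likely errors occur with both signs, and two errors of opposite sign can be combined into a lattice vector. The two geometric lemmas that justify this step are in the Appendix.

**Proposition 7** (Noise bound). *Fix $\Gamma,M\ge1$ and $\rho,b>0$, and let $k$ be large. Let $A\subseteq U\subseteq U'\subseteq F$, with $U\ne F$ and $G_U(i,i)\le\Gamma T$ for all $i$. Put*
$$n_0=1+|U'\setminus U|+T\operatorname{cap}_{U'}(A).$$
*Except with probability $O(n_0^Mk^{-b})$, every integer vector $w$ supported in $A$ with $|w|_1\le M$ satisfies*
$$|\xi^{\mathsf T}G_Uw|\le\tfrac t2Q_U(w)+\sqrt{2bT\,Q_U(w)}+\rho T. \tag{8}$$

*Proof:* Let $\eta\in(0,1)$ be a small constant. By Lemma 13, split $A$ into $O(n_0)$ parts, within each of which $\|(I-P_U)(e_i-e_j)\|^2\le\eta T/M^2$.

Write each $w$ as a sum of at most $M$ signed unit vectors. Classify it by the signs of these vectors, by the parts containing them, and by the value $E$ obtained by rounding $Q_U(w)\le M^2\Gamma T$ up to a multiple of $\eta T$. There are $O(n_0^M)$ classes. Within a class $\mathcal C$,
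$$w-w'\in\Lambda,\qquad\|(I-P_U)(w-w')\|^2\le\eta T. \tag{9}$$

Let $X=\max_{w\in\mathcal C}\langle\xi,P_Uw\rangle$, and let $\mu$ be the law of the maximizer. Lemma 14 gives sets $\mathcal C_1,\mathcal C_2\subseteq\mathcal C$, each of $\mu$-measure at least $k^{-\eta}$. By that lemma and (9),
$$\|w-w'\|^2\le D^2:=2E+8\eta T\qquad(w\in\mathcal C_1,\ w'\in\mathcal C_2).$$

Let $X_a$ be the maximum over $\mathcal C_a$. The variable $X-X_a$ is $2\sqrt E$-Lipschitz and vanishes with probability at least $k^{-\eta}$. By (2),
$$\mathbb EX\le\mathbb EX_a+2\sqrt{2\eta ET}\qquad(a=1,2).$$
With maxima taken over $\mathcal C_1\times\mathcal C_2$, we also have
$$\mathbb EX_1+\mathbb EX_2=\mathbb E\max\langle\xi,P_U(w-w')\rangle\le\mathbb E\max\langle\xi,w-w'\rangle\le\tfrac t2D^2+D\sqrt{2\log(1/\varepsilon)}.$$
The equality uses the symmetry of $\xi$. The first inequality is Jensen's, conditionally on $P_U\xi$. The second follows from (2) and (7), since $w-w'\in\Lambda$.

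For large $k$, we conclude that $\mathbb EX\le tE/2+c\sqrt\eta\,T$, where $c$ depends only on $M$ and $\Gamma$. By concentration, $X\le\mathbb EX+\sqrt{2bTE}$ except with probability $k^{-b}$. Now use $E\le Q_U(w)+\eta T$, choose $\eta$ small enough, and sum over the classes. The family of vectors is symmetric, which gives the absolute value in (8). ∎

## VI. FROM LOCAL ESTIMATES TO EXACT INTEGERS

We add the faces one at a time in the minimum-degree order. Around each face we maintain an estimate with boundedly many errors (Section VI-B). If the Green function becomes large somewhere, one face can be decoded exactly (Section VI-C). If this never happens, half of the faces can be decoded (Section VI-D).

### A. Constants, windows and tests

The following constants depend only on $\varepsilon$, and each is defined from earlier ones:
$$\lambda=1-t,\qquad\rho=\frac{\lambda}{100},\qquad b=\frac{\lambda^2}{200},\qquad C_1=\Big\lceil\frac{54}{\lambda^2}\Big\rceil,\qquad S=\Big\lceil\frac{80C_1}{b}\Big\rceil,$$
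$$p=5S^{S+1},\qquad N=4pC_1,\qquad N'=2N+\lceil7\sqrt p\rceil+1,\qquad M=2N'(N+1),$$
$$\tau=\frac{\rho^2}{2(M+5)M^2},\qquad J=2N'+1,\qquad C_2=8(2N'+4),\qquad\beta=\frac{\lambda^2}{24pC_2},$$
$$\Gamma=\frac{(2J+2)^2C_2}{\beta^2},\qquad\kappa=4p\,(\Gamma/\tau)^{2M}.$$
Throughout this section $k$ is large.

For $1\le s\le S+1$, let $U^s$ be the prefix that omits $\lceil k^{S^{-s}}\rceil$ faces. By Lemma 5, its pivots are at most $5S^s/T$. We use only prefixes $U\subseteq U^{S+1}$. For a nonzero integer vector $w$ supported in such a prefix, Lemma 6 gives
$$Q_U(w)\ge T/p,\qquad|w|_1\le4p\,Q_U(w)/T. \tag{10}$$

Call $U$ *shallow* if $G_U(i,i)\le\Gamma T$ for all $i$. Two faces $i,j\in U$ are *neighbors* if $G_U(i,j)>\tau T$. By (10), every face of $U$ is its own neighbor. The *window* $B_U(A)$ consists of the faces within $M$ steps of $A$ in the neighbor graph.

Let $U$ be shallow and $A\subseteq U\subseteq U'$. By (G3), the minimizer for $\operatorname{cap}_{U'}(A)$ is at least $(\tau/\Gamma)^M$ on $B_U(A)$. Scaling and truncating it gives
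$$\operatorname{cap}_{U'}(B_U(A))\le(\Gamma/\tau)^{2M}\operatorname{cap}_{U'}(A). \tag{11}$$

Now let $w$ be an integer vector supported in $U$ with $|w|_1\le M$. Let $c$ be the function $G_Uw$ clipped to $[-M\tau T,M\tau T]$, and put $u_{U,w}=G_Uw-c$. This function is supported on the neighbors of $\operatorname{supp}w$. Clipping is monotone and 1-Lipschitz, so
$$\mathcal E(c)\le c^{\mathsf T}LG_Uw=c^{\mathsf T}w\le M^2\tau T\le\rho T.$$
Consequently,
$$w^{\mathsf T}u_{U,w}\ge Q_U(w)-\rho T. \tag{12}$$
The choice of $\tau$ also gives $\mathbb P(|\xi^{\mathsf T}c|>\rho T)\le2k^{-M-5}$. Thus, except with probability $O(k^{-4})$,
$$|\xi^{\mathsf T}(G_Uw-u_{U,w})|\le\rho T\quad\text{for all such }U,w. \tag{13}$$
The statements below are made on the event where (13) holds and $\xi\in tV$. Their exceptional probabilities are unconditional.

An *estimate* on a set $A$ is an integer vector on $A$ whose $\ell_1$ distance from $\gamma^\circ|_A$ is at most $N'$.

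An integer vector $x$ on $W\subseteq U$ passes **Test I** if
$$|(y-x)^{\mathsf T}u_{U,w}|\le\Big(\frac12-\frac\lambda4\Big)Q_U(w)+\frac{13T}{\lambda}$$
for every integer $w$ supported in $W$ such that $|w|_1\le M$ and all neighbors of $\operatorname{supp}w$ lie in $W$.

**Lemma 8** (Test I limits the error). *Let $U$ be shallow.*

1) *Let $A\subseteq U\subseteq U'$, with $|U'\setminus U|\le1$ and $\operatorname{cap}_{U'}(A)\le\kappa/T$. Except with probability $O(k^{-6})$, the vector $\gamma^\circ$ passes Test I on every subset of $B_U(A)$.*

2) *Suppose that $x$ and $\gamma^\circ$ pass Test I on $W$. Let $w$ be the restriction of $q=x-\gamma^\circ$ to a union of components of $\operatorname{supp}q$ in the neighbor graph. If $|w|_1\le M$ and all neighbors of $\operatorname{supp}w$ lie in $W$, then $Q_U(w)\le C_1T$ and $|w|_1\le N$.*

*Proof:* For 1), apply Proposition 7 to $B_U(A)$ with exponent $6$. By (11), $n_0=O(1)$. The claim follows from (13) and $\sqrt{12TQ}\le\lambda Q/4+12T/\lambda$.

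For 2), the vectors $q$ and $w$ agree on the support of $u_{U,w}$. Combining (12) with the two test inequalities gives
$$Q_U(w)-\rho T\le q^{\mathsf T}u_{U,w}\le(1-\lambda/2)Q_U(w)+26T/\lambda.$$
Hence $Q_U(w)\le C_1T$, and (10) gives $|w|_1\le N$. ∎

The bound $N$ does not depend on the capacity of the window. This is why errors do not accumulate in the next lemma.

### B. Adding one face

**Lemma 9** (Extension). *Let $U$ be shallow and let $U'=U\cup\{v\}$ be the next prefix. Let $A\subseteq U'$ satisfy $\operatorname{cap}_{U'}(A)\le\kappa/T$. Outside an event of probability $O(k^{-6})$, any estimates on the windows $B_U(f)$, $f\in U$, can be turned into an estimate on $A$ in polynomial time.*

*Proof:* First suppose that $A\subseteq U$. We show how to obtain error at most $N$.

Call an integer vector $x$ on $A'\subseteq A$ *consistent* if, for every $Y\subseteq A'$ with $|Y|\le N+1$, there is an integer vector $x'$ on $B_U(Y)$ that

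- agrees with $x$ on $Y$,
- is within $\ell_1$ distance $N'$ of the given estimate on $B_U(f)$ for each $f\in Y$, and
- passes Test I.

Consistency can be checked by polynomial enumeration. By Lemma 8, outside the exceptional event, $\gamma^\circ$ is consistent on every $A'$.

A consistent $x$ has error at most $N$. Otherwise, some $Y$ with $|Y|\le N+1$ carries error greater than $N$. The corresponding $q=x'-\gamma^\circ$ satisfies $|q|_1\le2N'|Y|\le M$. Let $w$ be its restriction to the components of $\operatorname{supp}q$ that meet $Y$. These components lie within $M-1$ steps of $Y$, so their neighbors lie in $B_U(Y)$. Lemma 8 gives $|w|_1\le N$, a contradiction.

Now grow $A'$ one face at a time. Extend the current consistent vector to the new face $f$ by the value at $f$ of the estimate on $B_U(f)$. The error is then at most $N+N'$. Search the $\ell_1$ ball of this radius for a consistent vector. The ball has polynomial size and contains $\gamma^\circ|_{A'}$, so the search succeeds and the error returns to at most $N$.

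It remains to treat $v$. Let $h=G_{U'}(v,\cdot)/G_{U'}(v,v)$, so that $\mathcal E(h)\le p/T$ by (10). The function $\min(1,2h)$ shows that $A_v=\{h>1/2\}\setminus\{v\}$ has capacity at most $4p/T$ in $U'$. The first part therefore gives a vector $x$ on $A_v$ with error at most $N$.

The function $u=(2h-1)_+$ has $u_v=1$, values in $[0,1]$, and energy at most $4p/T$. Hence $|\xi^{\mathsf T}u|\le7\sqrt p$ except with probability $2k^{-6}$. Rounding $y^{\mathsf T}u-\sum_{i\in A_v}x_iu_i$ gives $\gamma^\circ_v$ to within $N+7\sqrt p+1/2$. Together with the error $N$ on $A\cap U$, the total is at most $N'$. ∎

### C. Decoding a face when the Green function is large

**Lemma 10** (One exact integer). *Let $U$ be shallow, and suppose that the next prefix $U'$ has $G_{U'}(f,f)>\Gamma T$ for some $f$. Outside an event of probability $O(k^{-4})$, any estimates on the windows of $U$ determine $\gamma^\circ_f$ in polynomial time.*

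*Proof:* Let $h=G_{U'}(f,\cdot)/G_{U'}(f,f)$, so that $\mathcal E(h)<1/(\Gamma T)$. Define the nested sets
$$W_s=\Big\{h>1-\frac{s}{2J+2}\Big\},\qquad1\le s\le J+1.$$
The set $W_{J+1}=\{h>1/2\}$ has capacity at most $4/(\Gamma T)$ in $U'$, so Lemma 9 supplies an estimate on it.

A vector $x$ on $W_{J+1}$ passes **Test II** if
$$|(y-x)^{\mathsf T}G_{W_{s+1}}w|<\tfrac12Q_{W_{s+1}}(w)$$
for all $s\le J$ and all nonzero integer $w$ supported in $W_s$ with $|w|_1\le2N'$. Search within distance $N'$ of the estimate for such an $x$, and return $x_f$.

Suppose that $\gamma^\circ$ passes Test II, so that the search succeeds. The error $q=x-\gamma^\circ$ has fewer than $J$ nonzero entries, so it vanishes on some shell $W_{s+1}\setminus W_s$. If $q_f\ne0$, then $w=q|_{W_s}$ is nonzero and $q^{\mathsf T}G_{W_{s+1}}w=Q_{W_{s+1}}(w)$. This contradicts the two test inequalities. Hence $x_f=\gamma^\circ_f$.

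It remains to show that $\gamma^\circ$ passes. There are $O(k^{2N'})$ pairs $(s,w)$, so it suffices to bound each failure probability by $2k^{-2N'-4}$. Write $W=W_{s+1}$ and $Q=Q_W(w)$. If $Q\ge C_2T$, the Gaussian tail bound $2e^{-Q/8}$ is enough.

Suppose that $Q<C_2T$. Truncating an affine function of $h$ gives a function $\chi$ with values in $[0,1]$, equal to $1$ on $W_s$ and to $0$ off $W$, with $\mathcal E(\chi)\le(2J+2)^2/(\Gamma T)$. Thus $Q\,\mathcal E(\chi)<\beta^2$. By (G1), $(\sum_iw_i)^2<1$, so $w\in\Lambda$.

Let $\psi$ be $L^+w$, shifted to have minimum zero. For $0\le a<\max\psi$, the sum of $w$ over $\{\psi>a\}$ is the current leaving this set. It is therefore a positive integer. Integrating over $a$ gives $\max\psi\le w^{\mathsf T}\psi=\|w\|^2$. Consequently,
$$\mathcal E(\chi\psi)^{1/2}\le\|w\|+\|w\|^2\mathcal E(\chi)^{1/2}.$$
Using $\chi\psi$ in (G1) yields $Q^{-1/2}\le\|w\|^{-1}+\mathcal E(\chi)^{1/2}$, and so
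$$\|w\|^2\le Q/(1-\beta)^2\le(1+3\beta)Q.$$
Since $\|w\|^2\ge Q_{U'}(w)\ge T/p$, we also have $Q\ge T/(2p)$.

Finally, write $\xi^{\mathsf T}G_Ww=\langle\xi,w\rangle-\langle\xi,w-P_Ww\rangle$. Because $\xi\in tV$, the first term has absolute value below $t(1+3\beta)Q/2\le(1/2-\lambda/4)Q$. The second has variance at most $3\beta Q$. Its absolute value exceeds $\lambda Q/4$ with probability at most
$$2e^{-\lambda^2Q/(96\beta)}\le2k^{-2N'-4}.\qquad∎$$

### D. Decoding half of the faces otherwise

**Lemma 11** (Many exact integers). *Suppose that $U=U^{S+1}$ is shallow. Outside an event of probability $O(k^{-b/2})$, any estimates on the windows of $U$ determine $\gamma^\circ$ on the first $\lfloor k/2\rfloor$ faces in polynomial time.*

*Proof:* Write $Q_s=Q_{U^s}$ and $M_s=40C_1S^{s-1}\le M$ for $1\le s\le S+1$. A vector $x$ on $W\subseteq U$ passes **Test III** if
$$|(y-x)^{\mathsf T}u_{U^s,w}|\le\Big(\frac12-\frac\lambda8\Big)Q_s(w)$$
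for every $s$ and every integer $w$ supported in $U^s$ such that $|w|_1\le M_s$, $Q_s(w)\ge T/6$, and $\operatorname{supp}u_{U^s,w}\subseteq W$.

Apply Proposition 7 to the sets $U^s\subseteq U^s\subseteq F$, with size bound $M_s$ and exponent $b$. Here $n_0=O(k^{S^{-s}})$, so the exceptional probability is
$$O(k^{40C_1/S-b})=O(k^{-b/2}).$$
For $Q\ge T/6$ we have $\sqrt{2bTQ}\le\lambda Q/4$ and $2\rho T\le\lambda Q/8$. By (8) and (13), $\gamma^\circ$ therefore passes Test III on every $W$. By Lemma 8 and a union bound, it also passes Test I on every window $B_U(f)$, except with probability $O(k^{-5})$.

Let $f$ be one of the first $\lfloor k/2\rfloor$ faces. Search within distance $N'$ of the estimate on $B_U(f)$ for a vector $x$ that passes Tests I and III, and return $x_f$.

Suppose that $q=x-\gamma^\circ$ has $q_f\ne0$. Let $w$ be its restriction to the component of $\operatorname{supp}q$ containing $f$. Since $|q|_1\le2N'\le M$, Lemma 8 applies and gives $Q_{S+1}(w)\le C_1T$. Hence some $s\ge2$ satisfies
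$$Q_s(w)-Q_{s-1}(w)\le C_1T/S.$$
For the restriction $\bar w=w|_{U^s}$, Lemma 6 gives
$$|\bar w|_1\le4\Big(\frac{5S^{s-1}}{T}\,C_1T+\frac{5S^s}{T}\,\frac{C_1T}{S}\Big)=M_s.$$
The first $\lfloor k/2\rfloor$ pivots are at most $6/T$, so the same lemma gives $Q_s(\bar w)\ge T/6$.

By (G1), the function $u_{U^s,\bar w}$ is supported on faces of $U^s$ that are neighbors of $\operatorname{supp}w$ in $U$. These faces lie in $B_U(f)$, and $q=\bar w$ on them. Thus (12) and Test III imply
$$Q_s(\bar w)-\rho T\le(1-\lambda/4)\,Q_s(\bar w).$$
This forces $Q_s(\bar w)\le T/25$, a contradiction. ∎

## VII. OVERALL ORIENTATION ESTIMATION ALGORITHM

Let $k_0$ be a sufficiently large constant depending on $\varepsilon$, and put $K=\max(k_0,\log\ell)$.

**Algorithm 1**

1. Form the instance (5).
2. While the number $k$ of remaining faces exceeds $K$, perform one *stage*:
   - Compute the minimum-degree order.
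   - Starting from the empty prefix, use Lemma 9 to compute estimates on all windows $B_{U'}(f)$ of each successive shallow prefix $U'\subseteq U^{S+1}$.
   - If a prefix that is not shallow is reached, decode one face by Lemma 10. Otherwise, decode $\lfloor k/2\rfloor$ faces by Lemma 11.
   - Eliminate the decoded faces.
3. Solve the remaining instance by the enumeration of Theorem 4.
4. Undo the integer shifts. Return the integer vector and the orientations given by (4).

If any search finds no candidate, the algorithm reports failure.

### A. Assessment of the estimator

**Theorem 12** (Maximum likelihood estimation up to the threshold). *For every fixed $\varepsilon\in(0,1)$, Algorithm 1 is deterministic and runs in polynomial time. For every connected planar graph, all positive variances and all true orientations,*
$$\mathbb P\big(\text{the output is }(\gamma^\star,\check\theta^\star),\text{ and }\gamma^\star=\gamma^\circ\big)\ \ge\ P_{\rm ML}(1+\varepsilon)-\varepsilon.$$
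*If $P_{\rm ML}(1+\varepsilon)\ge\varepsilon$, the subtracted term can be replaced by one that tends to zero as $\ell\to\infty$, uniformly over graphs and variances.*

*Proof:* The running time is discussed below. The probability bound is trivial if $P_{\rm ML}(1+\varepsilon)<\varepsilon$, so assume (7).

The choice of the faces to decode depends on the conductances and not on the data. The sequence of networks is therefore deterministic. By Lemma 3, the true reduced noise in each network is Gaussian and satisfies (7), and it lies in $t$ times its Voronoi cell whenever $\xi\in tV$. All exceptional events are defined in terms of these true reduced noises. We can thus add their probabilities without conditioning on earlier success.

Lemma 9 applies to each window of a shallow prefix $U'$, because (10) and (11) give
$$\operatorname{cap}_{U'}(B_{U'}(f))\le(\Gamma/\tau)^{2M}/G_{U'}(f,f)\le\kappa/T.$$
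A stage invokes that lemma $O(k^2)$ times. Including the failure of (13), its exceptional probability is $O(k^{-4})$ if it ends with Lemma 10, and $O(k^{-b/2})$ if it ends with Lemma 11.

Different stages have different values of $k>K$, and each stage of the second kind multiplies $k$ by at most $2/3$. The total exceptional probability is therefore $O(K^{-b/2})$. This is at most $\varepsilon$ when $k_0$ is large, and it tends to zero as $\ell\to\infty$.

If $\xi\in tV$ and no exceptional event occurs, all stages and the final enumeration are correct, so the output is $\gamma^\circ$. Since $\xi\in V$, this is also the unique solution $\gamma^\star$ of (3). Finally, $\mathbb P(\xi\in tV)=P_{\rm ML}(1+\varepsilon)$. ∎

By Proposition 1, no estimator can guarantee a success probability above $P_{\rm ML}(1)$. Hence, along any sequence of planar graphs with $\ell\to\infty$, polynomial-time estimators and unrestricted estimators have the same noise threshold for recovering $\gamma^\circ$, including its leading constant.

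### B. Complexity

There are at most $\ell$ stages. Each consists of linear algebra and of enumerations over subsets of constant size and integer $\ell_1$ balls of constant radius. The last step costs $2^KK^{O(1)}$, which is polynomial in $\ell$. These bounds hold for every input.

The degree of the polynomial is $O(M)$, and our constants give $M=\exp(O(\varepsilon^{-4}\log(2/\varepsilon)))$. Algorithm 1 thus establishes what polynomial time can achieve, but it is not practical. The method of Theorem 4 is simple to implement and gives up at most a factor of two in the noise.

## VIII. CONCLUSION

On planar graphs, the integer program of [1] is NP-hard in the worst case and solvable in cubic time on half of the Voronoi cell. Under the Gaussian model it is solvable in polynomial time arbitrarily close to the statistical limit.

The results do not cover nonplanar graphs, which are common in mapping and in general have no cycle basis with a Laplacian covariance. It also remains open whether the degree of the polynomial can be made independent of $\varepsilon$, and whether the fraction one half can be increased for arbitrary noise.

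## APPENDIX

Both lemmas are deterministic. In each, $\Gamma\ge1$ is a constant, and $U\subsetneq F$ satisfies $G_U(i,i)\le\Gamma T$ for all $i$.

**Lemma 13** (Covering). *Let $A\subseteq U\subseteq U'\subseteq F$ and $\eta>0$. Put $j=|U'\setminus U|$ and $c=\operatorname{cap}_{U'}(A)$. Then $A$ can be split into $O_{\Gamma,\eta}(1+j+Tc)$ parts such that $\|(I-P_U)(e_i-e_{i'})\|^2\le\eta T$ whenever $i$ and $i'$ lie in the same part.*

*Proof:* Assume that $A\ne\emptyset$. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto the neutral vectors supported in $A$, and put $B=(I-P_U)\Pi$. We first show that
$$\|B\|_{\rm HS}^2=\operatorname{tr}\big(\Pi(I-P_U)\big)\le2j+\Gamma Tc. \tag{14}$$
If $U'=F$, this holds because $I-P_U$ has rank $j-1$.

Otherwise, let $L_A$ and $H$ be the Schur complements onto $A$ of $L$ and of $L_{U'U'}$. Then $H^{-1}=(G_{U'})_{AA}$, and
$$\Delta:=H-L_A=L_{AF}\,(G_{F\setminus A}-G_{U'\setminus A})\,L_{FA}.$$
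By (G1), the entries of $\Delta$ are nonnegative. They sum to $\mathbf 1^{\mathsf T}H\mathbf 1=c$, and $\Delta\preceq H$.

An orthonormal basis of the range of $\Pi$ satisfies $\sum zz^{\mathsf T}=L_A$. Therefore
$$\operatorname{tr}\big(\Pi(I-P_{U'})\big)=|A|-1-\operatorname{tr}(H^{-1}L_A)\le\operatorname{tr}(H^{-1}\Delta).$$
By (G2), $H^{-1}=(G_U)_{AA}+Z$, where $0\preceq Z\preceq H^{-1}$ and $Z$ has rank at most $j$. Entrywise comparison gives $\operatorname{tr}((G_U)_{AA}\Delta)\le\Gamma Tc$, and $\operatorname{tr}(Z\Delta)\le\operatorname{tr}(ZH)\le j$. Since $P_{U'}-P_U$ is a projection of rank $j$, (14) follows.

Fix a face $o$ and put $\zeta_i=B(e_i-e_o)$. Then
$$\sum_{i<i'}a_{ii'}\|\zeta_i-\zeta_{i'}\|^2=\|B\|_{\rm HS}^2,$$
and $\zeta_i-\zeta_{i'}=(I-P_U)(e_i-e_{i'})$ for $i,i'\in A$. Let $r=\sqrt{\eta T}/4$. Choose a maximal set $Y\subseteq A$ whose $\zeta$-values are more than $2r$ apart. Assigning each face of $A$ to a nearest element of $Y$ gives parts of the required diameter, so it remains to bound $|Y|$.

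Let $\chi$ attain the capacity $c$. For $f\in Y$ define
$$u_f(i)=\min\big\{\chi_i,\ (1-\|\zeta_i-\zeta_f\|/r)_+\big\}.$$
These functions have disjoint supports, so each edge contributes to the energy of at most two of them. Thus
$$\sum_{f\in Y}\mathcal E(u_f)\le2c+2\|B\|_{\rm HS}^2/r^2.$$
All but at most $j$ of them vanish off $U$. Each of these has $u_f(f)=1$, and hence energy at least $1/(\Gamma T)$ by (G1). It follows that
$$|Y|\le j+2\Gamma Tc+32\Gamma\|B\|_{\rm HS}^2/\eta.\qquad∎$$

**Lemma 14** (Separation). *Fix an integer $M\ge1$ and $\eta\in(0,1)$, and let $k$ be large. Let $\mu$ be a probability measure on integer vectors $w$ supported in $U$ with $|w|_1\le M$ and $Q_U(w)\le E$. There are sets $\mathcal C_1,\mathcal C_2$, each of measure at least $k^{-\eta}$, such that*
$$Q_U(w-w')\le2E+7\eta T\qquad(w\in\mathcal C_1,\ w'\in\mathcal C_2).$$

*Proof:* Put $\vartheta=\eta/M^2$, $g=\lceil2M/\eta\rceil$ and $\delta=\vartheta(\vartheta/\Gamma)^{2g}$. Define a measure on faces by $\nu(\{j\})=\mu\{w:w_j\ne0\}$. Its total mass is at most $M$.

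*Step 1: removing the common part.* We construct sets $U=W_0\supseteq W_1\supseteq\cdots$, with $|U\setminus W_s|$ bounded in terms of $s,M,\Gamma,\eta$ only.

Given $W_s$, the vectors $(P_U-P_{W_s})w$ have squared norm at most $M^2\Gamma T$ and lie in a space of bounded dimension. They can therefore be split into at most $K_s$ groups of squared diameter at most $\eta T$, where $K_s$ is a constant.

Start from $W=W_s$. As long as some face $i$ satisfies
$$\nu\{j:G_W(i,j)>\delta T\}>\frac1{8MK_s}, \tag{15}$$
delete $i$ from $W$. By (G4), each deletion lowers $\sum_j\nu(\{j\})G_W(j,j)$ by at least $\delta^2T/(8MK_s\Gamma)$. This sum is at most $M\Gamma T$, so the number of deletions is bounded. Call the resulting set $W_{s+1}$.

The means $\mathbb E_\mu Q_{W_s}(w)$ decrease within $[0,M^2\Gamma T]$. For some $s\le2M^2\Gamma/\eta$, the drop from $s$ to $s+1$ is at most $\eta T/2$. By Markov's inequality, at least half of the measure satisfies $Q_{W_s}(w)-Q_{W_{s+1}}(w)\le\eta T$. Among these vectors, those in some one group form a set $\mathcal C'$ with $\mu(\mathcal C')\ge1/(2K_s)$.

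Write $G=G_{W_{s+1}}$. Decompose $P_U$ orthogonally into $P_U-P_{W_s}$, $P_{W_s}-P_{W_{s+1}}$ and $P_{W_{s+1}}$. For $w,w'\in\mathcal C'$ this gives
$$Q_U(w-w')\le\eta T+4\eta T+2E-2w^{\mathsf T}Gw'. \tag{16}$$
Let $\mu'$ be $\mu$ conditioned on $\mathcal C'$, and let $\nu'\le2K_s\nu$ be its measure on faces.

*Step 2: splitting into cells.* Call $i$ *active* if $G(i,i)>\vartheta T$. Join $i$ and $j$ if $G(i,j)>\vartheta T$; by (G3), both are then active. Neighborhoods in this graph include the set itself.

We color the active faces in rounds. At the start of a round, all uncolored active faces are available. Pick an available face $i$. Take the least even $r\ge0$ for which the ball of radius $r+2$ around $i$ contains at most $k^{1/g}$ times as many available faces as the ball of radius $r$. Then $r\le2g$. The available faces in the smaller ball form a *cell* and receive the color of the round. All faces in the larger ball become unavailable. Repeat until no face is available.

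Each round colors at least a fraction $k^{-1/g}$ of the uncolored faces, so there are at most $k^{1/g}T+1$ colors. Cells of the same color have disjoint neighborhoods.

By (G3), the neighborhood of a cell with center $i$ lies in $\{j:G(i,j)>\delta T\}$. Since no face satisfies (15) for $W_{s+1}$, this neighborhood has $\nu'$-measure at most $1/(4M)$.

*Step 3: choosing the two sets.* Within each color, add cells to a bin until their neighborhoods have total $\nu'$-measure at least $1/(4M)$, and then open a new bin. The neighborhood of each bin has measure at most $1/(2M)$, and the total number of bins is at most
$$n_1=(4M^2+1)(k^{1/g}T+1).$$

The active faces in the support of any $w$ lie in a union of at most $M$ bins. Hence, for some such union $X$, the set $\mathcal C_1$ of vectors in $\mathcal C'$ whose active support lies in $X$ has $\mu'(\mathcal C_1)\ge(n_1+1)^{-M}$.

The neighborhood of $X$ has $\nu'$-measure at most $1/2$. So the set $\mathcal C_2$ of vectors in $\mathcal C'$ whose support avoids it has $\mu'(\mathcal C_2)\ge1/2$.

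Since $M/g\le\eta/2$ and $K_s$ is bounded, both sets have $\mu$-measure at least $k^{-\eta}$ for large $k$. For $w\in\mathcal C_1$ and $w'\in\mathcal C_2$, every entry of $G$ between their supports is at most $\vartheta T$. Thus $|w^{\mathsf T}Gw'|\le\eta T$, and (16) completes the proof. ∎
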